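# Memory Requirements for Newton-Step Generation by Regularized Quasi-Newton Methods on Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strictly convex quadratic problem whose initial gradient has grade $r$, Ansari-Önnestam and Forsgren generate the Newton step at iteration $r$, for arbitrary step lengths, from curvature along two directions. We determine the memory needed when the step is computed from $B_k+\mu_kI$, with an arbitrary shift $\mu_k\ge0$ prescribed after the Hessian approximation $B_k$ is formed.

For their approximations, with directions updated from the steps taken and with generic scalings and shifts, $r-1$ directions are necessary and sufficient. With fewer, the Newton step is never generated.

We then consider all deterministic first-order methods that build $B_k$ from the current gradient and $m\ge1$ stored linear combinations of earlier gradients. The Newton step can be guaranteed by iteration $r$ if and only if $3m\ge2(r-2)$. This holds already for unit step lengths, that is, for exact trust-region steps with arbitrary radii. If the nonzero step lengths are also arbitrary, the optimal worst-case iteration count is exactly $\max\{r,\,2r-2-\lfloor3m/2\rfloor\}$. Arithmetic is exact, and stored scalars are not counted.

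**Key words.** quasi-Newton method, limited memory, regularization, trust region, finite termination, lower bound.

## 1. Introduction

The setting of this paper is the problem
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\quad \tfrac12x^THx+c^Tx, \tag{QP}
$$
with $H=H^T\succ0$ and minimizer $x^*$. At an iterate $x_k$ with gradient $g_k$, a regularized quasi-Newton method forms a matrix $B_k=B_k^T\succ0$ and sets
$$
x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_k(B_k+\mu_kI)^{-1}g_k. \tag{1.1}
$$
Line-search methods have $\mu_k=0$. Levenberg–Marquardt methods and exact Euclidean trust-region methods have $\alpha_k=1$ and $\mu_k\ge0$. We say that the *Newton step is generated* at iteration $k$ if $B_k^{-1}g_k=H^{-1}g_k$. An unshifted unit step then solves (QP).

Let $r$ be the dimension of the Krylov space generated by $g_0$ and $H$. For $\mu_k=0$, Ansari-Önnestam and Forsgren [1] generate the Newton step at iteration $r$ whatever the step lengths are. Their matrices agree with $H$ along only two directions, so four vectors are stored. We ask how much memory is needed for the same independence from the shifts.

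The answer grows linearly with $r$, even if the shifts are confined to an arbitrarily short interval $[0,\varepsilon]$. For generic scalings and shifts, the matrices of [1] need $r-1$ directions. Among all deterministic methods that store linear combinations of gradients, the best needs $\lceil2(r-2)/3\rceil$ vectors when $r\ge3$. When both $\alpha_k\neq0$ and $\mu_k$ are arbitrary, we also find the exact cost in iterations of having fewer vectors. Throughout, $B_k$ is formed before $\alpha_k$ and $\mu_k$ are known, just as it is formed before $\alpha_k$ is known in [1].

Section 2 defines the class of methods and discusses earlier work. Section 3 treats the matrices of [1]. Section 4 constructs a method that tolerates all shifts, and Section 5 proves the matching lower bounds.

## 2. Background

Let $\mathcal P$ be the space of real polynomials in $\lambda$, and let $\mathcal P_i$ consist of those of degree at most $i$, with $\mathcal P_i=\{0\}$ for $i<0$. The Krylov subspaces are $\mathcal K_i=\{f(H)g_0:f\in\mathcal P_{i-1}\}$. The *grade* of a vector $g$ is the dimension of $\{f(H)g:f\in\mathcal P\}$, and the grade of a problem is that of $g_0$. We write
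$$
z_k=x_k-x^*=H^{-1}g_k .
$$

### 2.1. Methods with limited memory

Fix nonempty sets $\mathcal A\subseteq\mathbb R\setminus\{0\}$ of step lengths and $\mathcal M\subseteq[0,\infty)$ of shifts.

**Definition 2.1.** A *method with $m$ stored vectors* starts with $V_0=\{0\}$. At iteration $k$, with $W_k=V_k+\operatorname{span}\{g_k\}$, the following takes place.

1. The method selects $B_k=B_k^T\succ0$ such that $B_kW_k\subseteq W_k$.
2. Values $\alpha_k\in\mathcal A$ and $\mu_k\in\mathcal M$ are prescribed, the step (1.1) is taken, and $g_{k+1}$ is evaluated.
3. The method selects a subspace $V_{k+1}\subseteq W_k$ of dimension at most $m$.

The selections are arbitrary deterministic functions of all iterates, gradients, step lengths and shifts seen so far.

Both $s_k$ and $B_k^{-1}g_k$ lie in $W_k$. Hence the Newton step can be generated only if $z_k\in W_k$.

The condition on $B_k$ holds for a multiple of $I$ plus any symmetric matrix with range in $W_k$. Allowing the stored vectors to involve $g_{k+1}$ would give the same spaces $W_{k+1}$. The definition therefore includes limited-memory BFGS with $d$ pairs and a scalar initial matrix, with $m=2d$. It includes the first-order method of [1] with $m=4$.

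**Definition 2.2.** Let $n\ge r\ge2$ and $m\ge1$. Then $N(r,m)$ is the least $N$ for which some method with $m$ stored vectors generates the Newton step at an iteration $k\le N$, on every problem of grade $r$ and for all sequences $\alpha_i\in\mathcal A$, $\mu_i\in\mathcal M$. The method may depend on $r$.

In this notation, [1] shows that $N(r,4)\le r$ when $\mathcal M=\{0\}$.

### 2.2. Earlier work

Finite termination with bounded memory and without exact line search goes back to Dixon [6] and Nazareth [11]. Kolda, O'Leary and Nazareth [9] and Ek and Forsgren [7] study termination of limited-memory quasi-Newton methods under exact line search. In these works and in [1], the method controls the direction of each step. With full memory this control is unnecessary, since well-defined symmetric rank-one updates recover $H$ from any $n$ independent steps [13, Chapter 6].

Limited-memory methods with shifts are developed by Burdakov et al. [4] and by Kanzow and Steck [8]. Bourhis et al. [2] use quasi-Newton iterations to solve a single trust-region subproblem, which is a different question from ours. Memory lower bounds such as [10] count bits and concern nonsmooth convex functions. We know of no earlier memory lower bound for finite termination of (1.1).

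Our construction borrows from minimal polynomial extrapolation [5]. It also uses the idea, due to Wiedemann [14], of finding a minimal polynomial from scalars and applying it in a second pass. Our lower bounds use the standard device of fixing the Hessian only as it is explored; see, e.g., [12].

## 3. Subspace quasi-Newton matrices under regularization

Let the columns of $P$ form a basis of a subspace $S$, and let $\sigma>0$. The Hessian approximation of [1] is
$$
B(S,\sigma)=\sigma\Pi+HQ,\qquad \Pi=I-P(P^TP)^{-1}P^T,\quad Q=P(P^THP)^{-1}P^TH,
$$
with $B(\{0\},\sigma)=\sigma I$. It is positive definite [1, Lemma A.1] and agrees with $H$ on $S$. In this section we consider (1.1) with
$$
B_k=B(S_k,\sigma_k),\qquad S_0=\{0\},\qquad S_{k+1}\subseteq S_k+\operatorname{span}\{s_k\},\qquad \dim S_k\le d. \tag{3.1}
$$
For nonzero step lengths, the algorithm of [1] has this form with $d=2$, and without shifts it succeeds for all $\sigma_k>0$.

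The Newton step can enter the stored subspace only through a step in $S_k+\operatorname{span}\{z_k\}$. The next lemma shows that shifted steps do not remain in this space unless it is large.

**Lemma 3.1.** *Let $g=Hz$ with $z\notin S$, and put $X=S+\operatorname{span}\{z\}$. If $(B(S,\sigma)+\mu I)^{-1}g\in X$ for all $\sigma>0$ and $\mu\ge0$, then $H^ig\in X$ for all $i\ge0$.*

**Proof.** Write $z=w+u$ with $u=Qz\in S$. Then $w\notin S$, $Qw=0$ and $Hw\perp S$. By assumption, $B(S,1)^{-1}g=\theta w+u'$ for some scalar $\theta$ and some $u'\in S$. This means that
$$
Hw+Hu=\theta\Pi w+Hu'.
$$
Thus $H(u-u')\perp S$, which forces $u=u'$. Hence $Hw=\theta\Pi w$, and $\theta=w^THw/\|\Pi w\|^2>0$.

It follows that $B(S,\theta)$ agrees with $H$ on all of $X$. The assumption with $\sigma=\theta$ now gives $(H+\mu I)^{-1}g\in X$ for all $\mu\ge0$. Expansion in powers of $1/\mu$ proves the claim. ∎

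**Theorem 3.1.** *Let (QP) have grade $r\ge2$, and consider (1.1) and (3.1) with given nonzero step lengths.*

*(i) Let $d\le r-2$, and let the subspaces be selected in any way, possibly using $H$. At each iteration there is a nonzero polynomial $\phi_k$, determined by the problem and by $x_k$, $S_k$ and $\alpha_k$, such that the Newton step is never generated if $\phi_k(\sigma_k,\mu_k)\ne0$ for all $k$.*

*(ii) Let $d\ge r-1$. The subspaces can be selected so that the Newton step is generated at iteration $r$ for all $\sigma_k>0$, provided that each $\mu_k$, $k<r$, avoids at most $k$ values determined by the preceding iterations.*

**Proof.** (i) We maintain that $z_k\notin S_k$ and that $g_k$ has grade $r$. Both hold for $k=0$. Consider three requirements on $(\sigma_k,\mu_k)$.

- $B_kz_k\ne g_k$. This excludes at most one $\sigma_k$, since $\Pi z_k\ne0$.
- $s_k\notin S_k+\operatorname{span}\{z_k\}$. This holds for some pair by Lemma 3.1, since the space has dimension less than $r$.
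- The vectors $H^ig_{k+1}$, $0\le i<r$, are independent. This holds for large $\mu_k$, since $g_{k+1}\to g_k$ as $\mu_k\to\infty$.

Each requirement is the nonvanishing of a rational function of $(\sigma_k,\mu_k)$ that is not identically zero. Let $\phi_k$ be the product of the numerators.

The first requirement says that the Newton step is not generated. The second, together with $z_k\notin S_k$, gives $z_{k+1}=z_k+s_k\notin S_k+\operatorname{span}\{s_k\}$, so $z_{k+1}\notin S_{k+1}$. The third preserves the grade, since all gradients lie in the invariant subspace $\mathcal K_r$.

(ii) Keep all steps until iteration $r-1$. Suppose that $k<r$ and $S_k=\mathcal K_k$. Then $g_k=R(H)g_0$ with $R\in\mathcal P_k$ and $R(0)=1$. Since $B_k$ leaves $\mathcal K_{k+1}$ invariant, $s_k\in\mathcal K_{k+1}$.

If $s_k=v(H)g_0$ with $v\in\mathcal P_{k-1}$, then $B_ks_k=Hs_k$. This gives $(\lambda+\mu_k)v=-\alpha_kR$, so $R(-\mu_k)=0$. For all other $\mu_k$ we have $S_k+\operatorname{span}\{s_k\}=\mathcal K_{k+1}$. Finally, $z_r\in\mathcal K_r$, and we select $S_r=\operatorname{span}\{z_r\}$. ∎

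In particular, if $r\ge4$, no rule for updating two directions in (3.1) withstands generic scalings and shifts, however many iterations are allowed.

## 4. A method for arbitrary shifts

Less memory suffices if the stored vectors are not used in $B_k$ until the end. With $B_k=I$ we have $g_k=R_k(H)g_0$, where
$$
R_k=\prod_{i<k}(1-\gamma_i\lambda),\qquad \gamma_i=\frac{\alpha_i}{1+\mu_i}\ne0 .
$$
We allow the problem to have any grade $\rho$ with $1\le\rho\le r$. Thus $r$ need only be an upper bound, such as $n$. Let $\chi$ be the monic polynomial of degree $\rho$ with $\chi(H)g_0=0$. Its roots are eigenvalues of $H$, so $\chi(0)\ne0$.

Put $\langle f\rangle=g_0^Tf(H)g_0$. The inner products $g_i^Tg_i=\langle R_i^2\rangle$ and $g_i^Tg_{i+1}=\langle R_iR_{i+1}\rangle$ available at iteration $k$ determine $\langle\cdot\rangle$ on $\mathcal P_{2k}$. The form $\langle fh\rangle$ is positive definite on $\mathcal P_k$ for $k<\rho$, and for $k=\rho$ its null space is spanned by $\chi$. Hence $\rho$ and $\chi$ become known at iteration $\rho$, and the following space is known at iteration $k$:
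$$
F_k=\begin{cases}\{f\in\mathcal P_r:\langle fh\rangle=0\text{ for all }h\in\mathcal P_{2k-r}\},&k<\rho,\\ \operatorname{span}\{\chi\},&k\ge\rho.\end{cases}
$$
These spaces decrease with $k$ and contain $\chi$. For $k<\rho$ the defining conditions are independent, so
$$
\dim F_k=\min\{r+1,\,2(r-k)\}. \tag{4.1}
$$

Since $R_k(0)=1$, every $f\in\mathcal P$ determines a unique $v_k[f]\in\mathcal P_{k-1}$ with $f\equiv\lambda v_k[f]\pmod{R_k}$.

**Algorithm 4.1.** Let $t=\max\{1,\,r-1-\lfloor3m/2\rfloor\}$. For $k=0,1,\dots$:

1. If $k<t$, let $V_k=\{0\}$. Otherwise let $V_k=\{v_k[R_tf](H)g_0:f\in F_k\}$.
2. If $k<\rho+t-1$, take the step (1.1) with $B_k=I$.
3. If $k=\rho+t-1$, compute $z_k$ from (4.2) below, let $B_k=B(\operatorname{span}\{z_k\},1)$, and stop.

**Proposition 4.1.** *Let $m\ge1$. Algorithm 4.1 is a method with $m$ stored vectors. On a problem of grade $\rho\le r$, it generates the Newton step at iteration $\rho+t-1$ for all $\alpha_k\ne0$ and $\mu_k\ge0$. Consequently,*
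$$
N(r,m)\le\max\{r,\,2r-2-\lfloor3m/2\rfloor\}.
$$

**Proof.** We have $V_t=\{0\}$. Let $k\ge t$. The polynomial $v_{k+1}[f]-v_k[f]$ has degree at most $k$ and is divisible by $R_k$, so it is a known scalar multiple of $R_k$. Since $F_{k+1}\subseteq F_k$, the space $V_{k+1}$ consists of known combinations of $g_k$ and vectors in $V_k$.

Each $v_k[R_tf]$ is divisible by $R_t$, so $\dim V_k\le\min\{k-t,\dim F_k\}$. If $k-t>m$, then $k\ge r-\lfloor m/2\rfloor$. In that case $\dim F_k\le m$, by (4.1) if $k<\rho$ and trivially otherwise. Thus $\dim V_k\le m$.

For $k=\rho+t-1$, the polynomial $R_t\chi$ has degree $k+1$. Hence
$$
R_t\chi=\lambda v_k[R_t\chi]+(\chi(0)+\theta\lambda)R_k
$$
for a known scalar $\theta$. Evaluating at $H$, applying the result to $g_0$ and multiplying by $H^{-1}$ gives
$$
z_k=-\frac{v_k[R_t\chi](H)g_0+\theta g_k}{\chi(0)}\in W_k. \tag{4.2}
$$
The final matrix is built from $z_k$ and $Hz_k=g_k$. It leaves $W_k$ invariant and satisfies $B_kz_k=g_k$. ∎

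## 5. Lower bounds for general methods

Fix a method with $m$ stored vectors. Let $\mathcal J$ be the set of symmetric tridiagonal $r\times r$ matrices with diagonal entries $a_1,\dots,a_r\in(3,4)$ and off-diagonal entries $b_1,\dots,b_{r-1}\in(0,1)$. Their eigenvalues lie in $(1,6)$. We take $H\in\mathcal J$, $x_0=0$ and $c=e_1$, and append an identity block if $n>r$. The grade is $r$, and $\mathcal K_i=\operatorname{span}\{e_1,\dots,e_i\}$ for $i\le r$.

Let $\chi_i$ be the monic characteristic polynomial of the leading $i\times i$ block of $H$. Then $\chi_0=1$ and
$$
\chi_{i+1}=(\lambda-a_{i+1})\chi_i-b_i^2\chi_{i-1}, \tag{5.1}
$$
where the last term is absent for $i=0$. Moreover, $f(H)g_0=0$ if and only if $\chi_r$ divides $f$. We identify $f\in\mathcal P_{r-1}$ with the vector $f(H)g_0$.

By induction, for $k<r$ we have $V_k\subseteq\mathcal P_{k-1}$ and $W_k\subseteq\mathcal P_k$, and $g_k$ is a polynomial $R_k$ with $R_k(0)=1$. These objects and $B_k$ depend on $H$ only through its first $k$ columns. A *run of length $k$* consists of these columns and the parameters $\alpha_i,\mu_i$, $i<k$. A *completion* of the run is a matrix in $\mathcal J$ with these columns. With a run we associate the space
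$$
Y_k=\lambda V_k+R_k\mathcal P .
$$

For a fixed step length $\alpha\ne0$, let $R^\mu=R_k+\lambda s_k$ be the polynomial $R_{k+1}$ that results from the shift $\mu$. It is rational in $\mu$ and independent of the completion. By (1.1),
$$
R^\mu=\Bigl(1-\frac\alpha\mu\lambda\Bigr)R_k+O(\mu^{-2})\qquad(\mu\to\infty). \tag{5.2}
$$
In particular, if $\deg R_k=k$, then $\deg R^\mu=k+1$ for all but finitely many $\mu$.

Component $r$ of $x^*$ equals $\pm b_1\cdots b_{r-1}/\det H$. It is nonzero, so the Newton step is never generated before iteration $r-1$. It also takes infinitely many values as $a_r$ varies, while the points $x_k-B_k^{-1}g_k$, $k<r$, do not depend on $a_r$. Hence
$$
N(r,m)\ge r. \tag{5.3}
$$

The first lemma describes what a run leaves undetermined. Each unexplored column contributes two dimensions.

**Lemma 5.1.** *Fix a run of length $k$, and let $p=k+j\le r$ with $1\le j\le k$. The space*
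$$
L_{k,p}=\operatorname{span}\{\chi_{k-j+1},\dots,\chi_p\}
$$
*is the same for all completions. As the completion varies, the scalar multiples of $\chi_p$ cover a nonempty open subset of $L_{k,p}$.*

**Proof.** Expansion of the determinant gives $\chi_p=F\chi_k-b_k^2G\chi_{k-1}$, where $F$ and $G$ are the characteristic polynomials of the blocks with indices $k+1,\dots,p$ and $k+2,\dots,p$. The Euclidean algorithm recovers the $2j-1$ free entries of the first block from $(F,G)$. By invariance of domain, $(F,G)$ ranges over an open set of pairs of monic polynomials of degrees $j$ and $j-1$.

Hence $\chi_p$ ranges over an open subset of a translate of
$$
D=\mathcal P_{j-1}\chi_k+\mathcal P_{j-2}\chi_{k-1}.
$$
By (5.1), $\chi_k$ and $\chi_{k-1}$ are coprime, so $\dim D=2j-1$. Also by (5.1), $D\subseteq\operatorname{span}\{\chi_{k-j+1},\dots,\chi_{p-1}\}$, and the dimensions agree. Thus $L_{k,p}=D+\operatorname{span}\{\chi_p\}$, and both claims follow. ∎

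For $H\in\mathcal J$ and $m\le p\le r$, write $(f_1,\dots,f_{m+1})=(\chi_{p-m},\dots,\chi_p)$. A polynomial $R$ is in *general position for $(H,p)$* if its complex roots are simple and
$$
\det[f_a(\zeta_b)]_{a,b=1}^h\ne0
$$
whenever $h\le m+1$ and $\zeta_1,\dots,\zeta_h$ are distinct roots of $R$. This holds vacuously for $R_0=1$.

**Lemma 5.2.** *If $R_k$ has degree $k$ and is in general position for $(H,p)$, then for all but finitely many $\mu$, the polynomial $R^\mu$ has degree $k+1$ and is in general position for $(H,p)$.*

**Proof.** By (5.2), as $\mu\to\infty$, $k$ roots of $R^\mu$ tend to the roots of $R_k$ and the remaining root $\zeta$ tends to infinity. Determinants that do not involve $\zeta$ have nonzero limits. The degrees of the $f_a$ increase, so a determinant of order $h$ that involves $\zeta$, divided by $f_h(\zeta)$, tends up to sign to a nonzero determinant of order $h-1$. Thus the claim holds for large $\mu$.

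The product of the squares of all these determinants and of all root differences is symmetric in the roots. It is therefore a rational function of $\mu$, and we have just seen that it is not identically zero. ∎

The next lemma is the only place where the memory bound is used.

**Lemma 5.3.** *Consider a run of length $k\ge m+1$, and let $p\le r$ satisfy $m+1\le2(p-k)\le2k$. Suppose that $R_k$ has degree $k$ and is in general position for $(H,p)$ for some completion $H$. Then there is a completion for which*
$$
\omega\chi_p\notin Y_k\quad\text{for all nonzero }\omega\in\mathcal P_{k-m-1}.
$$

**Proof.** We may enlarge $V_k$ within $\mathcal P_{k-1}$ to dimension $m$. Work first over $\mathbb C$. Evaluation at the $k$ roots of $R_k$ is injective on $V_k$, so it is already injective at some $m$ of them. Choose a nonzero $f\in\operatorname{span}\{f_1,\dots,f_{m+1}\}\subseteq L_{k,p}$ that vanishes at these $m$ roots. By general position, $f$ vanishes at no other root.

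Suppose that $\omega f=\lambda v+\tau R_k$ with $v\in V_k$ and $\deg\omega\le k-m-1$. The roots of $R_k$ are nonzero, so $v$ vanishes at the chosen $m$ roots, and $v=0$. Then $\omega$ vanishes at the other $k-m$ roots, and $\omega=0$.

Thus $f,\lambda f,\dots,\lambda^{k-m-1}f$ are independent modulo $Y_k$. This is expressed by the nonvanishing of a minor, which is a real homogeneous polynomial on $L_{k,p}$. By Lemma 5.1, that minor is nonzero at $\chi_p$ for some completion. ∎

If $\lfloor3m/2\rfloor\ge r-2$, then Proposition 4.1 and (5.3) give $N(r,m)=r$. In the remaining case, $\lfloor3m/2\rfloor\le r-3$, we use the index
$$
\bar k=r-1-\lfloor m/2\rfloor. \tag{5.4}
$$
It satisfies $\bar k\ge m+2$, $2(r-\bar k)\ge m+1$ and $\bar k-1\ge r/2$. Hence the index conditions of Lemma 5.3 hold for $(k,p)=(\bar k,r)$ and for $(k,p)=(\bar k-1,r-1)$.

### 5.1. Arbitrary step lengths and shifts

When both parameters vary, a method gains at most one polynomial degree per iteration, even after it has learned $H$.

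**Lemma 5.4.** *Let $\mathcal A$ and $\mathcal M$ be infinite, let $H$ be fixed, and let $k\ge0$ and $\ell\ge1$. Suppose that $\tau(H)z_k\notin V_k$ for all nonzero $\tau\in\mathcal P_\ell$. Then there are $\alpha_k\in\mathcal A$ and $\mu_k\in\mathcal M$ such that $\tau(H)z_{k+1}\notin V_{k+1}$ for all nonzero $\tau\in\mathcal P_{\ell-1}$.*

**Proof.** Let $\Phi(s)$ be the Gram determinant of a basis of $W_k$ together with the vectors $H^i(z_k+s)$, $0\le i<\ell$. Since $V_{k+1}\subseteq W_k$, it suffices to obtain $\Phi(s_k)\ne0$.

First let $s=-\gamma g_k$ with $\gamma\ne0$, so that $z_k+s=(I-\gamma H)z_k$. Suppose that $\tau(H)(z_k+s)-\theta g_k\in V_k$ with $\tau\in\mathcal P_{\ell-1}$. The hypothesis gives $(1-\gamma\lambda)\tau=\theta\lambda$. Setting $\lambda=1/\gamma$ shows that $\theta=0$, and hence $\tau=0$. Therefore $\Phi(-\gamma g_k)\ne0$.

The rational function $\Phi(-\alpha(B_k+\mu I)^{-1}g_k)$ tends to $\Phi(-g_k)\ne0$ as $\alpha=\mu\to\infty$. It is not identically zero, so it cannot vanish on a product of two infinite sets. ∎

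**Theorem 5.1.** *Let $n\ge r\ge2$ and $m\ge1$. If $\mathcal A$ and $\mathcal M$ are infinite, then*
$$
N(r,m)=\max\{r,\;2r-2-\lfloor3m/2\rfloor\}.
$$

**Proof.** It remains to prove the lower bound when $\lfloor3m/2\rfloor\le r-3$. Start from any $H^0\in\mathcal J$. Lemma 5.2 gives a run of length $\bar k$ on $H^0$ for which $R_{\bar k}$ has degree $\bar k$ and is in general position for $(H^0,r)$. Let $H$ be the completion provided by Lemma 5.3 with $p=r$.

Put $\ell=r-m-1$, and suppose that $\tau(H)z_{\bar k}=v\in V_{\bar k}$ with $\tau\in\mathcal P_\ell$. Multiplication by $H$ gives
$$
\tau R_{\bar k}-\lambda v=\omega\chi_r,\qquad \deg\omega\le\ell+\bar k-r=\bar k-m-1.
$$
The left side belongs to $Y_{\bar k}$, so $\omega=0$. Then $R_{\bar k}$ divides $v\in\mathcal P_{\bar k-1}$, so $v=0$ and $\tau=0$.

We may therefore apply Lemma 5.4 repeatedly. It yields parameters for which, at every iteration $\bar k\le k\le\bar k+\ell-1$, no nonzero $\tau\in\mathcal P_1$ has $\tau(H)z_k\in V_k$. In particular $z_k\notin W_k$, and the Newton step is not generated. Nor is it generated before iteration $\bar k\le r-1$. Hence
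$$
N(r,m)\ge\bar k+\ell=2r-2-\lfloor3m/2\rfloor.\qquad ∎
$$

The same formula holds if (1.1) is replaced by dogleg or truncated conjugate-gradient steps [13, Chapters 4 and 7] with arbitrary radii. For small radii these steps are $-\gamma g_k$, with $\gamma$ ranging over an interval, and the proofs of Lemmas 5.2 and 5.4 apply to them directly. For $B_k=I$ they are always positive multiples of $-g_k$, so Proposition 4.1 applies as well.

### 5.2. A fixed step length

If $\alpha$ is fixed, the possible steps form a curve that need not contain any multiple of $g_k$, and the proof of Lemma 5.4 fails. We use the unexplored entries of $H$ to compensate.

Fix a run of length $k<r$ with $\deg R_k=k$, and discard the finitely many $\mu$ with $\deg R^\mu\le k$. Write $R=R_k$ and $Y=Y_k$, and put
$$
U=\lambda W_k+\operatorname{span}\{R\},\qquad Y^\mu=\lambda W_k+R^\mu\mathcal P .
$$
Whatever the method retains after the shift $\mu$, we have $Y_{k+1}\subseteq Y^\mu$. Since $R^\mu-R\in\lambda W_k$, for $i\ge0$ we have
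$$
Y\cap\mathcal P_{k+1+i}=U+\mathcal P_{i+1}R,\qquad Y^\mu\cap\mathcal P_{k+1+i}=U+\mathcal P_iR^\mu. \tag{5.5}
$$
Both spaces have dimension $\dim U+i$.

**Lemma 5.5.** *Let $i\ge0$.*

*(i) A subspace that contains $\mathcal P_iR^\mu$ for infinitely many $\mu$ contains $\mathcal P_{i+1}R$.*

*(ii) Let a subspace $C\subseteq\mathcal P_{k+1+i}$ contain polynomials of each degree $k+2,\dots,k+1+i$. If $C\subseteq Y^\mu$ for infinitely many $\mu$, then $C\subseteq Y$.*

**Proof.** (i) By rationality, the inclusion holds for all $\mu$. The first two terms of (5.2) show that the subspace contains $\mathcal P_iR$ and $\lambda\mathcal P_iR$.

(ii) We have $\dim(U+C)\ge\dim U+i$. By (5.5), $U+C=U+\mathcal P_iR^\mu$ for infinitely many $\mu$. By (i), this space contains $U+\mathcal P_{i+1}R$, which has the same dimension. The two are equal, so $C\subseteq Y$. ∎

For a subspace $X\subseteq\mathcal P$ of finite codimension and a matrix $H\in\mathcal J$, consider the conditions

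- **(C1)** $\chi_{r-1}\notin X$;
- **(C2)** $\chi_r$ and $\lambda\chi_r$ are linearly independent modulo $X$.

For fixed $X$, each is the nonvanishing of a polynomial in the entries of $H$. Hence, if each holds for some completion of a run, both hold for a common completion. Condition (C2) will exclude the Newton step at iteration $r$, and (C1) is needed to carry (C2) from one iteration to the next.

**Proposition 5.1.** *Consider a run of length $k$ with $r/2\le k<r$ and $\deg R_k=k$.*

*(i) If $Y$ satisfies (C1) for some completion, then so does $Y^\mu$ for all but finitely many $\mu$.*

*(ii) If $Y$ satisfies (C1) and (C2) for some completion, then so does $Y^\mu$ for all but finitely many $\mu$.*

**Proof.** (i) Let $C$ be the span of $\chi_{r-1}$ over all completions. This is $L_{k,r-1}$ if $k<r-1$, and $\operatorname{span}\{\chi_k\}$ otherwise. If $C\subseteq Y^\mu$ for infinitely many $\mu$, then Lemma 5.5(ii), with $i=\max\{0,r-k-2\}$, gives $C\subseteq Y$. This contradicts (C1).

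(ii) Put $j=r-k$, $L=L_{k,r}$ and $Z=U+L+\lambda L\subseteq\mathcal P_{r+1}$. The space $L$ has a basis of degrees $k-j+1,\dots,r$. With (5.1), this gives
$$
\dim(L+\lambda L)\le2j+2,\qquad \dim Z\ge\dim U+j. \tag{5.6}
$$
For every completion, $L$ contains $\chi_{r-1}$ and $\chi_r$. The hypothesis therefore rules out each of the following:

- (a) $\omega L\subseteq Y$ for some nonzero $\omega\in\mathcal P_1$;
- (b) $Z\cap Y$ has codimension at most one in $Z$;
- (c) $Z\cap\mathcal P_{r-1}\subseteq Y$.

In view of (i), suppose for a contradiction that, for infinitely many $\mu$, the space $Y^\mu$ violates (C2) for all completions. By Lemma 5.1, $f$ and $\lambda f$ are then dependent modulo $Y^\mu$ for every $f\in L$. By Lemma A.1, one of the following two cases occurs for infinitely many $\mu$.

*Case 1: $\omega_\mu L\subseteq Y^\mu$ for some nonzero $\omega_\mu\in\mathcal P_1$.* If one polynomial $\omega$ serves for infinitely many $\mu$, then Lemma 5.5(ii) with $C=\omega L$ gives (a).

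Otherwise, infinitely many $\omega_\mu$ have degree one, and two of them are independent. When $\deg\omega_\mu=1$, the space $U+\omega_\mu L$ has dimension at least $\dim U+j$. By (5.5) it equals $U+\mathcal P_jR^\mu$, which is therefore contained in $Z$. Lemma 5.5(i) gives $Y\cap\mathcal P_{r+1}\subseteq Z$, so $\dim(Z\cap Y)=\dim U+j$.

Now let $L^-=L\cap\mathcal P_k$, which has dimension $j$. We have $\omega_\mu L^-\subseteq Y^\mu\cap\mathcal P_{k+1}=U$. Using two independent $\omega_\mu$, we see that $U$ contains $L^-+\lambda L^-$, which has dimension at least $j+1$. By (5.6), $\dim Z\le\dim U+j+1$. This gives (b).

*Case 2: $L+\lambda L$ has dimension at most one modulo $Y^\mu$.* By (5.5),
$$
\dim(Z+\mathcal P_jR^\mu)\le\dim U+j+1. \tag{5.7}
$$
If $\dim Z=\dim U+j+1$, then $\mathcal P_jR^\mu\subseteq Z$, and Lemma 5.5(i) gives (b). By (5.6), we may thus assume that $\dim Z=\dim U+j$.

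Let $w_i$ be the class of $\lambda^iR$ modulo $Z$. By (5.2), the class of $\lambda^iR^\mu$ is $w_i-(\alpha/\mu)w_{i+1}+O(\mu^{-2})$. By (5.7), these classes for $0\le i\le j$ are pairwise dependent for infinitely many $\mu$, and hence for all $\mu$. The first two terms of their exterior products give
$$
w_h\wedge w_i=0,\qquad w_{h+1}\wedge w_i+w_h\wedge w_{i+1}=0,\qquad 0\le h,i\le j.
$$

Suppose that $w_h\ne0$ for some $h<j$. Taking $i=j$ gives $w_h\wedge w_{j+1}=0$, so $w_0,\dots,w_{j+1}$ are all multiples of $w_h$. Then $\dim(Z+\mathcal P_{j+1}R)\le\dim U+j+1$, which gives (b).

Otherwise $\mathcal P_{j-1}R\subseteq Z$. If $j\ge2$, then $Z\cap\mathcal P_{r-1}$ contains $U+\mathcal P_{j-1}R=Y\cap\mathcal P_{r-1}$. Both have dimension $\dim U+j-2$, so (c) holds. If $j=1$, then $Z\cap\mathcal P_r$ contains $U$ and has dimension $\dim U$, so (c) holds again.

Every case leads to (a), (b) or (c), which is the required contradiction. ∎

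**Theorem 5.2.** *Let $n\ge r\ge2$ and $m\ge1$. If $\mathcal M$ is infinite, then for every nonempty $\mathcal A\subseteq\mathbb R\setminus\{0\}$,*
$$
N(r,m)=r\quad\text{if and only if}\quad 3m\ge2(r-2).
$$

**Proof.** Sufficiency follows from Proposition 4.1 and (5.3). Suppose that $3m<2(r-2)$, that is, $\lfloor3m/2\rfloor\le r-3$. We use a single step length $\alpha\in\mathcal A$ throughout, and $\bar k$ from (5.4).

Take $H^0\in\mathcal J$. By Lemma 5.2, there is a run of length $\bar k-1$ on $H^0$ for which $R_{\bar k-1}$ has degree $\bar k-1$ and is in general position for both $(H^0,r-1)$ and $(H^0,r)$. By Lemma 5.3 with $p=r-1$, the space $Y_{\bar k-1}$ satisfies (C1) for some completion.

By Proposition 5.1(i) and Lemma 5.2, we may choose $\mu\in\mathcal M$ so that $Y^\mu$ satisfies (C1) for some completion, while $R^\mu$ has degree $\bar k$ and is in general position for $(H^0,r)$. For this fixed $R^\mu$, general position for $(H,r)$ is the nonvanishing of a polynomial in the entries of $H$. Hence one completion $H^1$ has both properties.

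Extend the run by $\mu$ and the next column of $H^1$. Then $Y_{\bar k}\subseteq Y^\mu$ satisfies (C1) for $H^1$. Since $\bar k-m-1\ge1$, Lemma 5.3 with $p=r$ shows that it satisfies (C2) for some completion. It therefore satisfies both for a common completion.

Now apply Proposition 5.1(ii) for $k=\bar k,\dots,r-1$. Each time, choose a nonexceptional $\mu\in\mathcal M$ and take the next column from a completion for which $Y^\mu$ satisfies both conditions. They pass to $Y_{k+1}\subseteq Y^\mu$. At $k=r-1$ we obtain a matrix $H$ for which $\lambda W_{r-1}+R_r\mathcal P$ satisfies (C2).

Suppose that the Newton step is generated at iteration $r-1$ or $r$. In both cases $z_r=w+\theta g_r$ for some $w\in W_{r-1}$ and some scalar $\theta$. Multiplication by $H$ gives
$$
(1-\theta\lambda)R_r-\lambda w=\omega\chi_r,\qquad\omega\in\mathcal P_1.
$$
The left side equals one at $\lambda=0$, so $\omega\ne0$. This contradicts (C2). Earlier iterations have already been excluded, so $N(r,m)>r$. ∎

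For $B_k\succ0$ and $g_k\neq0$, the solutions of the Euclidean trust-region subproblem, as the radius varies, are exactly the steps (1.1) with $\alpha_k=1$ and $\mu_k\ge0$ [13, Chapter 4]. The choice $\mathcal A=\{1\}$, $\mathcal M=[0,\infty)$ therefore gives the following.

**Corollary 5.1.** *Let $r\ge3$, and let the steps be exact Euclidean trust-region steps, with arbitrary radii prescribed after $B_k$ is formed. The least number of stored vectors with which a method of Definition 2.1 can guarantee the Newton step by iteration $r$ on problems of grade $r$ is $\lceil2(r-2)/3\rceil$.*

Thus four stored vectors, which suffice in [1] for every $r$, suffice here only for $r\le8$.

## 6. Conclusion

The two-direction result of [1] does not extend from arbitrary step lengths to arbitrary shifts. With generic scalings and shifts, the iteration (3.1) needs $r-1$ directions. In the larger class of Definition 2.1, iteration $r$ can be guaranteed precisely when $3m\ge2(r-2)$. If step lengths and shifts are both arbitrary, each pair of vectors removed below this threshold costs three iterations, and fixed memory requires $2r-O(1)$ iterations.

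These results concern exact generation of the Newton step and do not bound convergence rates. They do not cover methods that adapt $B_k$ to the current shift. For a single fixed step length and $3m<2(r-2)$, we have proved only that $r<N(r,m)\le2r-2-\lfloor3m/2\rfloor$, and the exact value remains open in general.

## A. A linear algebra result

The following fact about locally linearly dependent operators is known; see Brešar and Šemrl [3]. A proof is included for completeness.

**Lemma A.1.** *Let $T_1,T_2:L\to E$ be linear maps of real vector spaces such that $T_1f$ and $T_2f$ are linearly dependent for every $f\in L$. Then either a nontrivial linear combination of $T_1$ and $T_2$ is zero, or both ranges lie in a common subspace of dimension one.*

**Proof.** We may assume that $w=T_1f\ne0$ for some $f$. After subtracting a multiple of $T_1$ from $T_2$, we may also assume that $T_2f=0$. Expanding $T_1(f+h)\wedge T_2(f+h)=0$ gives $w\wedge T_2h=0$ for every $h$. So the range of $T_2$ lies in $\operatorname{span}\{w\}$.

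If $T_2=0$, the first alternative holds. Otherwise $T_1h\in\operatorname{span}\{w\}$ for all $h\notin\ker T_2$, and these vectors $h$ span $L$. ∎
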